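# Parameter Setting under Noise: Memoryless Learners for Large Finite Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Niyogi and Berwick ([1], NB) model a child who sets $n$ binary parameters as a Markov chain on $N=2^n$ grammars. They observe that ungrammatical input seems to force the addition of a memory window. We ask how much memory is needed if the learner must hold the target with probability $1-\epsilon$ at every sufficiently late time. We assume that $V$ sentences tell the languages apart, and that each of these has probability at least $p$ when grammatical and at most $\rho p$ when not. The input is otherwise unknown and may be adversarial. With $C$ depending only on $\epsilon$, we prove the following. (1) If there are no subset relations on these sentences and $N\ge CV\ln V$, a learner whose only state is its current grammar tolerates a constant noise ratio $\rho$, depending on $\epsilon$ alone. It succeeds on all but $\epsilon N$ targets, after $O(V^3/p)$ examples. (2) Adding $\epsilon N$ states removes the exceptions. (3) The condition on $N$ is sharp up to the constant. (4) Subset relations may be allowed once $N\ge CV^2\ln V$. (5) For each fixed $\rho<1$, $O(N+V\ln V)$ states suffice in any space, and this order is optimal in the worst case. Our learners are built from the space and from $p$. They are not error-driven, and they obey neither the single-value nor the greediness constraint.

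## 1 Introduction: Noise and the Memory Window

The Triggering Learning Algorithm (TLA) of Gibson and Wexler ([2], GW) retains nothing between examples except its current grammar. GW regard noise as harmless, since a child can attend to frequent sentences only. NB object that a learner with no memory cannot count, and so cannot tell what is frequent. They conclude that identification in the limit is incompatible with noise unless a memory window is supplied.

For Gold's criterion [3] the difficulty is real, and no finite window removes it. Suppose every sentence has positive probability under every target. Then all targets induce Markov chains with the same closed classes, so no finite-state learner converges with probability one on two different targets. The useful question is therefore how much memory it takes to be right *nearly all the time*.

One would expect the answer to grow with the space, since the target must be defended against $2^n-1$ competitors. Our central result is that large spaces need no window at all, apart from a small fraction of exceptional targets. It is the small spaces that can require one.

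### 1.1 The Markov formulation with noise

A *space* consists of $N$ grammars, with languages $L_h$, and a set of $V\ge2$ *diagnostic sentences* on which no two languages agree completely. These might be all the degree-0 sentences, or any subset that separates the languages. Our learners ignore other sentences. The space is *subset-free* if, for all $g\ne h$, some diagnostic sentence lies in $L_g\setminus L_h$. We assume no smoothness in the relation between parameters and sentences.

Let $p>0$ and $0<\rho<1$. A *$(p,\rho)$-source* for a target $t$ emits one sentence per step. Conditionally on the entire past, including the learner's states,

* each diagnostic sentence in $L_t$ has probability at least $p$;
* each diagnostic sentence outside $L_t$ has probability at most $\rho p$.

For instance, suppose there are $V$ sentences in all, and examples are uniform on $L_t$ except that with probability $\eta$ they are uniform on all sentences. This is a $(1/V,\eta)$-source.

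A *learner* is a finite set of states, each labeled by a grammar. Its next state is chosen by a fixed randomized rule from the current state and sentence. It has no clock. It is *memoryless* if each grammar labels exactly one state, as in NB. We call it *$\epsilon$-stable on $t$ after $T$ examples* if, from any initial state and under any $(p,\rho)$-source for $t$, it holds $t$ with probability at least $1-\epsilon$ at each time $i\ge T$.

**Example.** Take $n$ independent parameters. There are $V=2n$ sentences $y_{i,0},y_{i,1}$, and $L_t=\{y_{i,t_i}:1\le i\le n\}$. Give grammatical sentences probability $p=1/(n(1+\rho))$ and the others probability $\rho p$. Let $\pi$ be the stationary distribution of one of the four learners that NB consider.

* Under the TLA, a wrong parameter is corrected with probability $p/n$ per step, and a right one is spoiled with probability $\rho p/n$. Hence $\pi(t)=(1+\rho)^{-n}$.
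* Without greediness, with or without the single-value constraint, the jumps form a symmetric walk. So $\pi(h)$ is inversely proportional to the error rate of $h$. That rate is $n\rho p$ for $t$ and at most $np$ for every $h$. Hence $\pi(t)\le1/(\rho N)$.
* With greediness alone, the flow into $t$ is at most $np/(N-1)$ and the flow out is $\pi(t)\,\rho p\,nN/(2(N-1))$. Hence $\pi(t)\le2/(\rho N)$.

At any fixed noise ratio, all four learners spend an exponentially small fraction of their time on the target. The following theorem shows that memorylessness is not the cause.

**Theorem 1.** *For each $\epsilon\in(0,1)$ there are constants $\rho_0>0$ and $C$ with the following property. Consider any subset-free space with $N\ge CV\ln V$, any $p>0$, and $(p,\rho_0)$-sources.*

*(a) Some memoryless learner is $\epsilon$-stable after $CV^3/p$ examples on all but at most $\epsilon N$ targets.*

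*(b) Some learner with at most $(1+\epsilon)N$ states is $\epsilon$-stable after $CV^3/p$ examples on every target.*

The threshold $\rho_0$ does not depend on $n$, on $V$, or on the languages. The size condition says only that $n\ge\log_2V+\log_2\log_2V+O(1)$. It holds for large $n$ whenever $V$ is polynomial in $n$, as in the Example.

### 1.2 Earlier work and the idea of the proof

Yang [4] obtains tolerance to noise by replacing the discrete hypothesis with real-valued weights. Inference by finite automata goes back to Hellman and Cover [5], who found the optimal error for two known distributions; see [6] for a survey. Koplowitz [7] showed that $N+1$ states suffice to test $N$ hypotheses with vanishing error, but his machine consults an unbounded clock.

Steinhardt, Valiant and Wager [8] simulate $q$ statistical queries of tolerance $\tau$ with $O(\log N\cdot\log(q/\tau))$ bits; see also [9]. In our setting a direct construction does better. Take a decision tree for the space and put a counter at each node, which uses $O(N\log V)$ states. We know of no earlier result that tolerates constant noise in arbitrary large spaces with even $O(N)$ states. The recent work [10] on bounded memory concerns generation from clean enumerations, which is a different task.

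A decision tree is too large for Theorem 1 even before counters are added, since it has $N-1$ internal nodes. We build a network with only about $\epsilon N$ states, counters included, that narrows the target to a list of constant size. Within such a list, a simple error-driven rule withstands constant noise. A small fraction of the grammars can then serve as the states of the network.

The network is small because many grammars share each counter. Sharing subcomputations is an old idea in circuit synthesis, due to Lupanov [11]. Storing information in one's conjecture is also familiar in inductive inference [12]. There it relies on having many grammars per language, whereas we have only one.

## 2 Derivation of a Small Sorting Network

### 2.1 Queries by selective attention

NB suggest that selective attention might let a learner choose its examples. We begin by making a noisy source answer membership queries, using the standard random-walk test (compare [5]).

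**Lemma 1.** *Let $y$ be diagnostic, let $0<\delta<1$, and put $\ell=\lceil2\ln(1/\delta)/(1-\rho)\rceil$. A routine with fewer than $2\ell$ states decides whether $y\in L_t$. Under any $(p,\rho)$-source it errs with probability at most $\delta$ and reads at most $4\ell/((1-\rho)p)$ examples in expectation.*

**Proof.** Start a counter at $0$. At each step toss a fair coin. On heads, add $1$ if the current sentence is $y$. On tails, subtract $1$ with probability $p(1+\rho)/2$. Answer yes at $\ell$ and no at $-\ell$.

Let $Z$ be the counter, with its sign chosen so that the correct answer lies at $+\ell$. Let $u$ and $v$ be the conditional probabilities that $Z$ rises and falls. If $y\in L_t$, then $u\ge p/2$ and $v=p(1+\rho)/4$. Otherwise $u=p(1+\rho)/4$ and $v\le\rho p/2$. In both cases
$$u\ge\lambda v\quad\text{with }\lambda=\frac2{1+\rho},\qquad u-v\ge\frac{(1-\rho)p}4 .$$
The first inequality makes $\lambda^{-Z}$ a supermartingale. The error is therefore at most $\lambda^{-\ell}\le e^{-\ell(1-\rho)/2}\le\delta$. The second inequality gives the time bound by optional stopping. ∎

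### 2.2 One round of sorting

A *network* is an acyclic graph with two kinds of nodes. A *query node* asks whether a diagnostic sentence is in the target and branches on the answer. A *choice node* follows a random outgoing edge. A *group* is a nonempty set of grammars, and different groups may overlap. For now, all answers are truthful.

**Lemma 2.** *Let $s\ge500$ be an integer and let $d=s^{16}$. Suppose we are given groups whose sizes sum to $M$, and a number $D$ such that $\min(|G|,V)\le D$ for each group $G$. Then there is a network, with an entry for each given group and with exits marked either by new groups or by "restart," such that:*

*(i) It has at most $5M/d+2V$ nodes. Each path meets at most $D+1$ queries and at most one choice.*

*(ii) Each new group has fewer than $2d$ members, and their sizes sum to at most $(1+2/s)M$.*

*(iii) Suppose we enter at a group containing the target $t$. Let $a$ be the probability of leaving at a new group containing $t$. Then $a\ge e^{-2s^3}/(D+1)$, and the probability of leaving at a new group not containing $t$ is at most $e^{-s}a$.*

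**Proof.** The construction has five steps.

**[Split] Step 1.** Begin with each given group as a *cell*. While some sentence divides a cell into two sides, each with at least $d$ members, query that sentence and replace the cell by the two sides. This uses at most $M/d$ queries.

A final cell with fewer than $2d$ members becomes a new group. Steps 2–4 are applied to each remaining cell $B$.

**[Cover] Step 2.** Since $|B|\ge2d$ and $B$ cannot be split, each sentence $y$ has a unique minority side $E_y\subset B$, possibly empty, with $|E_y|<d$. At most one member of $B$ lies in no $E_y$. If it exists, call it the *center*. We cover the other members in phases. Let $R_i$ be the set of those still uncovered when phase $i$ begins.

In phase $i$, look for a sentence $y$ such that $E_y\cap R_i$ is nonempty and at least a fraction $1-1/s$ of it is still uncovered. *Select* $y$, call $E_y\cap R_i$ its *part*, and mark the members of the part as covered. The phase ends when no such sentence remains.

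At that point, for every $y$,
$$|E_y\cap R_{i+1}|\le(1-1/s)\,|E_y\cap R_i| .$$
So everything but the center is covered after $K=\lceil s\ln d\rceil\le s^2-1$ phases. The sizes of the parts sum to at most $|R_1|/(1-1/s)$. Each selection covers a new member, and no sentence is selected twice. Hence at most $\min(|B|,V)\le D$ sentences are selected.

**[Remove] Step 3.** Call a member of $B$ *heavy* if it lies in $E_y$ for more than $d^2$ selected sentences $y$. Summed over the selected sentences, the sizes $|E_y|$ total at most $d|B|$. So at most $|B|/d$ members are heavy.

While a heavy member remains, query a sentence $y$ for which $E_y$ contains it. The minority answer leads to a new group consisting of the remaining members of $E_y$. Remove these members from the cell and from all parts. The majority answer continues the process. At the end, discard any selected sentence whose part has become empty. The sets $E_y$ and the phase numbers are not recomputed.

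**[Guess] Step 4.** Put $\theta=e^{-2s}$, and append one choice node.

* It picks each surviving selected sentence of phase $i$ with probability $\theta^i/(D+1)$.
* If there is a center, it picks the center with probability $\theta^{K+1}/(D+1)$, and exits to the new group consisting of the center alone.
* With the remaining probability it exits to "restart."

**[Check] Step 5.** Every surviving part carries a *claim*: its sentence $y$, together with the answer that its members give to $y$. There are at most $2V$ claims. For each claim, collect the parts that carry it, **from all cells of all groups**. Each part has fewer than $d$ members. We can therefore pack these parts into bundles of total size below $2d$, with all bundles but one having total size at least $d$.

Each bundle gets a single query node, which asks about its sentence $y$. A guess in Step 4 leads to the node of the bundle containing the guessed part. If the answer matches the claim, we exit to the new group formed by the union of the bundle. Otherwise we exit to "restart."

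We now verify the three assertions.

For (ii), the size bound is immediate. Each member removed in Step 3 enters one new group and leaves at least one part. Thus a cell $B$ contributes at most $|B|/(1-1/s)\le(1+2/s)|B|$ to the total.

For (i), Steps 1, 3, 4 and 5 use at most $M/d$, $M/d$, $M/(2d)$ and $2M/d+2V$ nodes respectively. Along any path, the queries of Steps 1 and 3 concern distinct sentences. Each of them also either shrinks the current cell or leads to an exit. So there are at most $D$ of them, and Step 5 adds one.

For (iii), Steps 1 and 3 either deliver $t$ to a new group containing it, in which case $a=1$, or deliver it to the choice node of its own cell. In the latter case $t$ is not heavy.

If $t$ is the center, every check fails. Then $a=\theta^{K+1}/(D+1)$, and no wrong group can be reached.

Otherwise let $i$ be the phase in which $t$ was covered. A guessed sentence $y$ passes its check exactly when $t\in E_y$. No sentence selected before phase $i$ has this property. At least one sentence of phase $i$ has it, and every such sentence has $t$ in its part. Hence $a\ge\theta^i/(D+1)$. A wrong group can be reached only through the center or through one of at most $d^2$ sentences of later phases. The total probability of these is at most
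$$\frac{(d^2+1)\,\theta^{i+1}}{D+1}\le e^{-s}a,$$
because $s^{32}+1\le e^s$. In every case $a\ge\theta^{s^2}/(D+1)=e^{-2s^3}/(D+1)$. ∎

**Remark.** Step 5 is where states are saved. A shared node forgets which cell sent the learner to it, so a failed check cannot resume the search and must restart it. The unequal guessing probabilities take the place of the sequential search that we have given up.

### 2.3 From groups to short lists

**Lemma 3.** *Fix $\epsilon,\rho\in(0,1)$. Put $s_0=\lceil500/(\epsilon(1-\rho))\rceil$ and $m=2s_0^{16}$. There is a constant $C_1=C_1(\epsilon,\rho)$ such that every space and every $p$ admit the following.*

* *A collection of* lists *that cover the space. Each has fewer than $m$ grammars, and their sizes sum to at most $(1+\epsilon/4)N$.*
* *A routine, the* sorter*, with at most $\epsilon N/4+C_1V\ln V$ states. Under any $(p,\rho)$-source for any $t$, it stops at a list after at most $C_1V^3/p$ examples in expectation. That list contains $t$ with probability at least $1-\epsilon/4$.*

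*The guarantees for $t$ persist if some lists not containing $t$ are replaced by restarts.*

**Proof.** Constants hidden by $O(\cdot)$ depend only on $\epsilon$ and $\rho$. Put $s_{j+1}=s_j^4$, and let $J$ be the least index with $s_J^{14}\ge\ln(V+1)$. By minimality,
$$s_J^3\le s_0^3+(\ln(V+1))^{6/7}.\tag{1}$$

Starting from the whole space as a single group, apply Lemma 2 with $s=s_J,s_{J-1},\dots,s_0$ in turn. Call the application with $s_j$ *round $j$*. We may take $D_J=V$, and $D_j=2s_{j+1}^{16}=2s_j^{64}$ for $j<J$. Note that
$$\ln(D_J+1)\le s_J^{14},\qquad \ln(D_j+1)\le s_j\quad(j<J).\tag{2}$$
The new groups of round $0$ are the lists. By Lemma 2(iii) they cover the space. At every stage the sizes of the groups sum to at most
$$N\prod_j(1+2/s_j)\le(1+8/s_0)N\le(1+\epsilon/4)N .$$

Add a start state, and send every restart to it. Implement each choice node by one state. Implement each query of round $j$ by Lemma 1, with $\delta_j=e^{-3s_j^3}/(D_j+1)^2$. The corresponding counter length satisfies
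$$\ell_j\le\frac{7\,(s_j^3+\ln(D_j+1))}{1-\rho}.$$

*Number of states.* Round $j$ uses at most $2\ell_j(10N/s_j^{16}+2V)$ states. By (2), $\ell_j\le14s_j^{14}/(1-\rho)$. The terms proportional to $N$ therefore sum to at most
$$\sum_j\frac{280N}{(1-\rho)s_j^2}\le\frac{560N}{(1-\rho)s_0^2}\le\frac{\epsilon N}4 .$$
By (1) and (2), $\sum_j\ell_j=O(\ln(V+1)+s_J^3)=O(\ln V)$. The other terms thus sum to $O(V\ln V)$.

*One round under noise.* Condition on any history that enters round $j$ at a group containing $t$, and let $a$ be as in Lemma 2(iii). Couple the actual run with the truthful run by using the same random choice. They differ only if a query errs. This has probability at most $(D_j+1)\delta_j\le e^{-s_j}a$. Consequently
$$\Pr[\text{right group}]\ge a/2,\qquad \Pr[\text{wrong group}]\le2e^{-s_j}a\le4e^{-s_j}\Pr[\text{right group}].\tag{3}$$

*One attempt.* An *attempt* runs from the start state until a restart or a list. Condition on the history before an attempt. Let $A_j$ be the event that rounds $J,\dots,j$ all end at groups containing $t$. Let $W_j$ be the event that round $j$ is the first to end at a group not containing $t$. By (3), $\Pr[W_j]\le4e^{-s_j}\Pr[A_j]$.

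For $i<J$, (2) and (3) show that round $i$, entered at a right group, ends at a right group with probability at least $e^{-3s_i^3}$. So for $j\ge1$,
$$\Pr[A_0\mid A_j]\ge\exp\Big(-3\sum_{i<j}s_i^3\Big)\ge e^{-6s_{j-1}^3}\ge e^{-s_j/2}.$$
The resulting bound is trivial for $j=0$. Hence
$$\sum_j\Pr[W_j]\le\sum_j4e^{-s_j/2}\Pr[A_0]\le8e^{-s_0/2}\Pr[A_0]\le\frac\epsilon4\Pr[A_0].\tag{4}$$

An attempt that ends at a wrong list lies in some $W_j$. At most one attempt realizes $A_0$, since that event stops the sorter. Summing (4) over attempts therefore bounds the probability of stopping at a wrong list by $\epsilon/4$.

*Time.* The same estimates give $\Pr[A_0]\ge e^{-3s_J^3}/(V+1)$. By (1), the expected number of attempts is $O(V^{3/2})$. By Lemmas 1 and 2(i), each attempt has conditional expected length $O(\sum_j(D_j+2)\ell_j/p)$. This is $O(V\ln V/p)$, because the $D_j$ with $j<J$ are polylogarithmic in $V$. The total is $O(V^3/p)$.

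Finally, replacing wrong lists by restarts affects neither (4) nor the lower bound on $\Pr[A_0]$. ∎

## 3 Convergence Times and Stability

The sorter occasionally errs, and the learner may start anywhere. A slow reset deals with both problems.

**Lemma 4.** *Let $T_1$ be a positive integer. Suppose that a learner, run from a designated start state under any $(p,\rho)$-source for $t$, holds $t$ with probability at least $1-3\epsilon/4$ at each time $j\ge T_1$. Modify it to jump to the start state with probability $\kappa=\epsilon/(8T_1)$ at every step. The result is $\epsilon$-stable on $t$ after $\kappa^{-1}\ln(8/\epsilon)$ examples.*

**Proof.** Fix a time $i\ge\kappa^{-1}\ln(8/\epsilon)$. The probability that no reset has occurred is at most $\epsilon/8$. The probability of a reset in the last $T_1$ steps is at most $\epsilon/8$. Otherwise, condition on the time of the last reset and on the history up to it. The reset coins are independent, so the subsequent run is a run of the original learner, under some $(p,\rho)$-source, for at least $T_1$ steps. ∎

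**Proof of Theorem 1.** Apply Lemma 3 with $\rho=1/2$, and set $\rho_0=\epsilon/(8m^2)$. Every $(p,\rho_0)$-source is a $(p,1/2)$-source. Take $C\ge4C_1/\epsilon$, so that the sorter has at most $\epsilon N/2$ states.

We first prove (b). Give each list one *home state* for each of its members, labeled by that member, and arrange these states in a cycle. Label the states of the sorter arbitrarily. There are at most $(1+\epsilon)N$ states in all.

For distinct $h,g$ in a list, fix a diagnostic sentence $y_{h,g}\in L_g\setminus L_h$. When the sorter stops at a list, the learner enters any one of its home states. At the home of $h$, it advances around the cycle if the current sentence is one of the $y_{h,g}$. Otherwise it stays.

Suppose the list contains $t$. At the home of $h\ne t$, the sentence $y_{h,t}$ is grammatical, so the learner advances with probability at least $p$ per step. The time to reach $t$ is thus dominated by a sum $R$ of $m$ independent geometric variables, with $\mathbb ER=m/p$. At the home of $t$, the learner advances only on one of fewer than $m$ ungrammatical sentences. This has probability at most $m\rho_0p$ per step.

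Run the learner from the start state. If it does not hold $t$ at time $j$, one of three things has happened.

1. The sorter stopped at a wrong list. This has probability at most $\epsilon/4$.
2. By time $j$ the learner has reached neither a wrong list nor a home of $t$. By Markov's inequality, this has probability at most $(C_1V^3+m)/(pj)$.
3. The learner left a home of $t$ at some step $i\le j$ and has not returned. This has probability at most
$$\sum_{i\le j}m\rho_0p\,\Pr[R>j-i]\le m\rho_0p\cdot\frac mp=\frac\epsilon8 .$$

For $j\ge T_1=\lceil8(C_1V^3+m)/(\epsilon p)\rceil$, the total is at most $\epsilon/2$. Lemma 4 now gives (b), after enlarging $C$.

We turn to (a). The lists cover the space and their sizes sum to at most $(1+\epsilon/4)N$. So at most $\epsilon N/4$ grammars occur in more than one list. Choose a set $X$ of at most $\epsilon N/2$ grammars that contains all of these and has at least as many members as the sorter has states.

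Delete $X$ from the lists, and replace emptied lists by restarts. Every grammar outside $X$ now has exactly one home state. Label the states of the sorter by distinct members of $X$. Give each unused member of $X$ a state that moves at once to the start state.

Every grammar now labels exactly one state, so the learner is memoryless. For $t\notin X$ the preceding analysis applies without change. ∎

## 4 Lower Bounds: Small Spaces

We next show that the size condition in Theorem 1 cannot be relaxed, even if the learner knows the input distributions exactly.

Take $q\ge2$ and $r\ge1$. The sentences are $y_1,\dots,y_q$ and $z_1,\dots,z_r$, and the languages are
$$L_{b,i}=\{y_j:j\ne i\}\cup\{z_b\},\qquad 1\le b\le r,\quad 1\le i\le q .$$
This space is subset-free, with $N=qr$ and $V=q+r$. Let examples be independent, with probability $p=1/(q+\rho r)$ for each grammatical sentence and $\rho p$ for each other sentence. The *accuracy* of a learner on a target is the expected long-run fraction of time that it holds that target, starting from a fixed initial state.

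**Theorem 2.** *In this space, the accuracy of any learner with $S$ states, averaged over all targets, is at most*
$$\frac1{\sqrt q}+\frac{2S\ln(1/\rho)}{q\ln q}.$$

**Proof.** We use the Markov chain tree theorem. It states that, in a finite irreducible chain, the stationary probability of $v$ is proportional to the total weight of the spanning trees directed toward $v$. The weight of a tree is the product of its transition probabilities. Leighton and Rivest [13] used this theorem for lower bounds on finite memory, and Owen and Horowitz [14] used it to bound the sensitivity of stationary distributions.

We may assume irreducibility. To see this, add a reset to the initial state with probability $\kappa$ and discard unreachable states. Every sentence has positive probability, so the resulting chain is irreducible under each target. Its stationary distribution is an Abel mean of the original chain's distributions, and tends to their long-run average as $\kappa\to0$.

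Fix $b$. Let $\nu$ equal $1$ on $y_1,\dots,y_q,z_b$ and $\rho$ on the other sentences. Under target $(b,i)$, sentence $y$ has probability $p\nu(y)$, multiplied by $\rho$ if $y=y_i$. Let $Q(v,y,w)$ be the probability that the learner moves from $v$ to $w$ on reading $y$.

Consider rooted spanning trees with a sentence attached to each edge. Choose one at random, with probability proportional to the product of $\nu(y)Q(v,y,w)$ over its edges. Let $n_i$ be the number of edges carrying $y_i$, and let $H_i$ be the event that the root is labeled $(b,i)$. Expanding the products in the tree theorem shows that the accuracy $a_i$ on $(b,i)$ satisfies, for every integer $k\ge0$,
$$a_i=\frac{\mathbb E[\rho^{n_i}\mathbf 1_{H_i}]}{\mathbb E[\rho^{n_i}]},\qquad\text{so}\qquad a_i\Pr[n_i\le k]\le\rho^{-k}\Pr[H_i].$$
The events $H_i$ are disjoint, and $\sum_in_i<S$ in every tree. Therefore
$$\sum_ia_i\le\sum_ia_i\Pr[n_i\le k]+\sum_i\Pr[n_i>k]\le\rho^{-k}+\frac S{k+1}.$$
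Take $k=\lfloor\ln q/(2\ln(1/\rho))\rfloor$, divide by $q$, and average over $b$. ∎

Fix any $\rho>0$, however small. For large $q$, take $r=\lfloor\ln q/(32\ln(1/\rho))\rfloor$. Then $N=\Theta(V\ln V)$, yet every learner with at most $2N$ states has average accuracy below $1/4$. Thus, for $\epsilon\le1/2$, both parts of Theorem 1 fail if $C$ is replaced by a sufficiently small constant. If instead $r=o(\ln q)$, the average accuracy of every memoryless learner tends to zero.

## 5 Variants of the Learning Model

**Subset relations.** Subset-freeness was used only to find the sentences $y_{h,g}$ within a list. In a somewhat larger space we can do without it.

**Corollary 1.** *Theorem 1 holds for all spaces, subset-free or not, if its size condition is replaced by $N\ge CV^2\ln V$.*

**Proof.** First query all $V$ sentences in order, remembering only the position and the number of positive answers. This takes at most $V^2$ query nodes. Implement them by Lemma 1 with $\rho=1/2$ and $\delta=\epsilon/(8V)$. We obtain the number of diagnostic sentences in $L_t$, with error at most $\epsilon/8$, using $O(V^2\ln V)$ states and expected time $O(V\ln V/p)$.

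Grammars with the same count form a subset-free space. Give each nonempty class its own sorter, and send a count with an empty class back to the beginning. Restarts within a sorter return to that sorter's start. The resets of Lemma 4 return to the start of the count.

The counting stage and the sorters together have at most $\epsilon N/4+O(V^2\ln V)$ states. Section 3 now applies, with the error bound $\epsilon/2$ increased to $5\epsilon/8$. ∎

**Heavy noise.** At $\rho=1$ a single distribution can serve as a source for every target, and nothing can be learned. For every smaller $\rho$, a constant number of extra bits is enough in large spaces.

**Theorem 3.** *For all $\epsilon,\rho\in(0,1)$ there is a constant $C$ with the following property. For every space and every $p$, some learner with at most $C(N+V\ln V)$ states is $\epsilon$-stable on every target after $CV^3/p$ examples.*

**Proof.** Follow the sorter of Lemma 3 by a decision tree for each list. Such a tree has fewer queries than the list has members. Implement each query by Lemma 1 with $\delta=\epsilon/(4m)$, and make each leaf an absorbing state labeled by its grammar. This adds $O(N)$ states.

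The learner reaches a leaf in expected time $O(V^3/p)$, and the leaf is wrong with probability at most $\epsilon/2$. Markov's inequality and Lemma 4 finish the proof. ∎

For $\epsilon\le1/2$ this order is optimal in the worst case. Every target needs a state of its own, and Theorem 2 with $r\le q$ gives spaces that need $\Omega(V\ln V)$ states.

## 6 Conclusion, Open Questions, and Future Directions

GW held that a learner can overcome noise by attending to frequent data, and NB replied that this takes memory. When noise is rare sentence by sentence, the outcome depends on the size of the space. Below order $V\ln V$ grammars, there are spaces in which any fixed noise ratio defeats every memoryless learner. Above that order, every subset-free space can supply the counters from a small fraction of its own hypotheses.

These are results about what a Markov chain on grammars can do, and we do not offer the construction as an account of children. Its transition table is tailored to the space. Its constants are also very poor: the proof gives $\rho_0$ of order $\epsilon^{33}$, and says nothing useful about GW's three-parameter system.

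Three questions remain. First, can the exceptional targets in Theorem 1(a) be eliminated with exactly $N$ states? Second, which of GW's constraints can be restored? Our learner is error-driven within a list, but not while sorting or resetting. Third, what happens if only the total noise rate is bounded, so that an adversary may make a few ungrammatical sentences as frequent as grammatical ones? Lemma 1 then fails, and we do not know whether $O(N)$ states suffice, even when each wrong grammar rejects a constant fraction of the input.
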